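# Testing Homogeneity in Normal Mixture Models beyond Variance Two: Poisson Limits of the Bayesian Likelihood Ratio and a Lower Bound for Gaussian-Type Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The most powerful Bayesian test of the standard normal distribution against its mixture with a second normal component is based on the marginal likelihood ratio. For priors that shrink to the null component at rate $n^{-1/2}$, Kariya and Watanabe described this ratio by asymptotically normal sample sums.

In this paper, we study how far such a description extends. With a uniform mixture ratio and an independent prior on the mean and precision of the second component, we derive the null limit in three cases:

1. The prior is fixed, has a bounded density, and gives weight to variances below two.
2. The prior is uniform on a fixed ellipse whose smallest variance is exactly two.
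3. The prior is arbitrary on a fixed compact set where all variances exceed two.

In the first two cases the limit is a Gaussian functional. In the third, all subsequential limits are Poisson functionals. There we prove that, at a fixed level, every test that can be approximated by continuous functions of asymptotically normal sums has a type II error exceeding the optimum by a diverging factor. We also give a uniform prior on an ellipse whose log marginal likelihood ratio has an irrational learning coefficient and a term of order $\sqrt{\log n}$.

## 1 Introduction

A normal distribution mixed with a wider normal distribution is a classical model for data with outliers, in both frequentist [1] and Bayesian [2] statistics. A test of homogeneity asks whether the second component is present at all.

This problem is singular, and the likelihood ratio does not follow the usual $\chi^2$ theory [3]. General replacements rest on Gaussian score processes [4, 5]. The Fisher information of the mixture ratio can also be infinite, which was one motivation for the EM test [6].

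Kariya and Watanabe [7] studied the Bayesian test. Their most general prior is uniform on an ellipse of radius $O(n^{-1/2})$ around the null component, and the resulting test depends asymptotically on two sample moments. They suggested that the method applies much more widely, and later treated a variational version [8]. The underlying theory [9] predicts that minus the log marginal likelihood ratio is $\lambda\log n-(m-1)\log\log n+O_p(1)$, with $\lambda$ rational. Drton and Plummer [10, Remark 2.1] noted that normal mixtures with unknown variance had not been treated explicitly in that theory.

The closest work on wide components fixes the alternative. Ingster [11], Cai, Jeng and Jin [12], and Ditzhaus and Janssen [13] found non-Gaussian infinitely divisible limits for simple sparse alternatives, and variance two is already a dividing value in [12]. Battey, McCullagh and Xiang [14] used stable laws to study maximum likelihood with a known heavy-tailed component. Non-Gaussian behaviour at a single alternative is therefore known. Our subject is the likelihood integrated over all three parameters, and the error of competing tests under the same prior.

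In this paper, we locate the point at which the description in [7] stops. We keep the shape of its ellipse, but allow any fixed radius and any centre. **The most powerful test is then of Gaussian type, in the sense defined in Section 2, if and only if the ellipse contains a component of variance at most two.** For any fixed, compactly supported prior with smallest variance $1/c_*>2$, the optimal type II error is $n^{-(1-c_*)+o(1)}$. No Gaussian-type test comes within a constant factor of the optimum, and no test based on a fixed number of sample moments does better than order $n^{-1/2}$.

Section 2 gives the framework and three lemmas. Sections 3 to 5 treat the three cases. Section 5 also contains the lower bound and the consequences for singular learning theory. Section 6 concludes.

## 2 Framework of the Bayesian Hypothesis Test

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\theta=(b,c)\in\mathbb R\times(0,\infty)$, let $\psi_\theta$ be the density of $\mathcal N(b,1/c)$. The null and alternative hypotheses for a sample $X_1,\dots,X_n$ are

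$$
\begin{aligned}
\text{N.H.}&:\quad X_i\sim\phi,\\
\text{A.H.}&:\quad (a,\theta)\sim U(0,1)\times\pi,\qquad X_i\sim(1-a)\phi+a\psi_\theta,
\end{aligned}
$$

where the observations are independent given the parameters. Unless stated otherwise, $P$, $E$ and convergence in distribution $\Rightarrow$ refer to the N.H., and $X\sim\phi$. Constants $C$ do not depend on $n$ or on variables of integration. The density ratio

$$
r_\theta(x)=\frac{\psi_\theta(x)}{\phi(x)}=\sqrt c\,\exp\Big\{\frac{(1-c)x^2}{2}+cbx-\frac{cb^2}{2}\Big\}
$$

has finite variance exactly when $c>1/2$. The marginal likelihood ratio is

$$
L_n=\iint\ell_n(a,\theta)\,da\,\pi(d\theta),\qquad
\ell_n(a,\theta)=\prod_{i=1}^n\{1+a(r_\theta(X_i)-1)\},\tag{1}
$$

where we set $\ell_n=0$ for $a\notin[0,1]$. We write $F_n=-\log L_n$.

A test $\tau_n\in[0,1]$ has level $E\tau_n$ and type II error $\operatorname{Err}(\tau_n)=E[L_n(1-\tau_n)]$. Fix $\alpha\in(0,1)$. By the Neyman–Pearson lemma, the most powerful test $\tau_n^*$ of level $\alpha$ rejects for large $L_n$. Its error $\operatorname{Err}_n^*$ is the integral of the quantile function of $L_n$ over $(0,1-\alpha)$. Hence, if $L_n/v_n\Rightarrow W$ with $0<W<\infty$, bounded convergence gives

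$$
\operatorname{Err}_n^*/v_n\to\int_0^{1-\alpha}Q_W(s)\,ds\in(0,\infty),\tag{2}
$$

where $Q_W$ is the quantile function of $W$.

**Definition.** A sequence of tests $\tau_n$ is of *Gaussian type* if, for each $\varepsilon>0$, there are an integer $d$, measurable functions $g_n:\mathbb R\to\mathbb R^d$, and a continuous function $\chi:\mathbb R^d\to[0,1]$ such that $S_n=\sum_i g_n(X_i)$ converges in distribution to a possibly degenerate normal vector and

$$
\limsup_n E|\tau_n-\chi(S_n)|\le\varepsilon .
$$

The tests in [7] are of this type. The definition involves only the N.H. Since $g_n$ is otherwise unrestricted, it permits any scaling or truncation that keeps the limit normal.

We consider three cases:

1. $\pi$ is fixed and $\pi(c>1/2)>0$.
2. $\pi$ is uniform on an ellipse on which $\max c=1/2$.
3. $\pi=\pi_n$ is supported in a fixed compact subset of $\{0<c<1/2\}$.

Let $u=u_n>0$ solve $n\phi(u)=u$. Then $n(1-\Phi(u))\le1$ and $n(1-\Phi(u))\to1$, and

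$$
u^2/2=\log n-\tfrac12\log\log n+O(1),\qquad u=\sqrt{2\log n}+o(1).\tag{3}
$$

If $\max_i|q_n(X_i)|\to0$ and $\sum_iq_n(X_i)^2\to s^2$ in probability, Taylor's formula gives

$$
\log\prod_i(1+q_n(X_i))=\sum_iq_n(X_i)-s^2/2+o_p(1).\tag{4}
$$

The Gaussian limits are expressed through

$$
\Psi(g,s)=\int_0^\infty e^{tg-t^2s^2/2}\,dt=\frac{\Phi(g/s)}{s\,\phi(g/s)}.\tag{5}
$$

The first lemma is a version of Schwartz's testing argument [15]. It controls all parameters on a single event.

**Lemma 1.** *Let $h_1,\dots,h_J$ satisfy $|h_j|\le1/2$ and $nEh_j^2\le1$. Put $\Delta(\theta)=n\max_jE[(r_\theta-1)h_j]$. For every $M\ge1$ there is an event $\mathcal E$ with $P(\mathcal E^c)\le2J/M$ such that*

$$
E[\ell_n(a,\theta)1_{\mathcal E}]\le e^{2M-a\Delta(\theta)}\qquad\text{for all }a,\theta.
$$

*Proof.* Put $Y_j=e^{nEh_j}\prod_i(1-h_j(X_i))$ and $\mathcal E=\{\min_jY_j\ge e^{-2M}\}$. We have

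$$
\log Y_j\ge-\sum_i(h_j(X_i)-Eh_j)-\sum_ih_j(X_i)^2 .
$$

The inequalities of Chebyshev and Markov give $P(\mathcal E^c)\le J(M^{-2}+M^{-1})$. For $0\le a\le1$ and each $j$,

$$
E[\ell_nY_j]=e^{nEh_j}\{1-Eh_j-aE[(r_\theta-1)h_j]\}^n\le e^{-naE[(r_\theta-1)h_j]}.
$$

The lemma follows because $1_{\mathcal E}\le e^{2M}Y_j$. ∎

The next lemma is a variant of known results on integral functionals, such as [16].

**Lemma 2.** *Let $f_n,f$ be nonnegative, jointly measurable random fields on a $\sigma$-finite measure space $(\mathcal Z,\nu)$. Assume the following.*

*(i) The finite-dimensional distributions of $f_n$ converge to those of $f$, and $Ef_n(\zeta)\le1=Ef(\zeta)$ for all $\zeta$.*

*(ii) For each $\varepsilon>0$ there are $H\in L^1(\nu)$ and events $\mathcal E_n$ such that, for large $n$, $P(\mathcal E_n^c)\le\varepsilon$ and $E[f_n(\zeta)1_{\mathcal E_n}]\le H(\zeta)$ for all $\zeta$.*

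*Then $W=\int f\,d\nu$ is almost surely finite, and $\int f_n\,d\nu\Rightarrow W$ jointly with any finitely many values of the fields.*

*Proof.* Fix a set $B$ with $0<\nu(B)<\infty$ and a number $m>0$. Draw $\zeta_1,\dots,\zeta_k$ independently from the normalized restriction of $\nu$ to $B$. The average $\nu(B)k^{-1}\sum_j(f_n(\zeta_j)\wedge m)$ is within $m\nu(B)/\sqrt k$ of $\int_B(f_n\wedge m)\,d\nu$ in $L^2$, and the same holds for $f$. For fixed $k$ the averages converge in distribution by (i). Hence the truncated integrals do too.

Next,

$$
\limsup_nE\int_B(f_n-f_n\wedge m)\,d\nu\le\int_B\{1-E(f\wedge m)\}\,d\nu,
$$

and the right side tends to zero as $m\to\infty$. Thus $\int_Bf_n\,d\nu\Rightarrow\int_Bf\,d\nu$.

Finally, for every measurable $B$ and every $\kappa>0$, (ii) gives

$$
\limsup_nP\Big(\int_{B^c}f_n\,d\nu>\kappa\Big)\le\varepsilon+\kappa^{-1}\int_{B^c}H\,d\nu .
$$

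Taking $B=\emptyset$ proves tightness, and hence $W<\infty$. Letting $B\uparrow\mathcal Z$ proves convergence. Adjoining finitely many coordinates changes none of these steps. ∎

**Lemma 3.** *In Lemma 2, suppose that $L_n/v_n=\int f_n\,d\nu+o_p(1)$ and that each $f_n(\zeta)$ is eventually a value $\ell_n(a_n,\theta_n)$ with $0\le a_n<1$. Suppose that $f=\exp(G-\frac12\operatorname{Var}G)$, where $G(\zeta)=\sum_jk_j(\zeta)N_j$, the $N_j$ are independent standard normal variables, and some $k_j$ is not $\nu$-almost everywhere zero. Then $W$ has a continuous distribution and $\tau_n^*$ is of Gaussian type.*

*Proof.* Take such a $j$ and condition on the other normal variables. Then $W$ is strictly convex in $N_j$ on the interval where it is finite, so it takes each value at most twice. This proves continuity.

Choose $\kappa$ with $P(W>\kappa)=\alpha$. The tests $\tau_n^*$ and $1\{L_n/v_n>\kappa\}$ are nested and their levels tend to $\alpha$, so their $L^1$ distance tends to zero.

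By the proof of Lemma 2, $W$ is a limit in probability of continuous functions of finitely many $\log f(\zeta_j)$. The points $\zeta_j$ can be fixed by Fubini's theorem. Since $P(W=\kappa)=0$, for each $\varepsilon>0$ there is a continuous $\chi$ with values in $[0,1]$ such that

$$
E\big|1\{W>\kappa\}-\chi(\log f(\zeta_1),\dots,\log f(\zeta_k))\big|<\varepsilon .
$$

Joint convergence transfers this bound to large $n$. The vector $(\log f_n(\zeta_j))_j$ is an asymptotically normal sum over the sample, as required. ∎

## 3 Case 1: the prior gives weight to variances below two

### 3.1 Asymptotic distribution of the test statistic

We first show that a Gaussian description needs neither a shrinking prior nor a compact one. For $c>1/2$, let $G_\theta$ be the centred Gaussian field with covariance $E[r_\theta r_{\theta'}]-1$, and put $s_\theta^2=\operatorname{Var}G_\theta$. We construct it by expanding $r_\theta-1$ in an orthonormal basis, so it has the form required in Lemma 3. Let $\theta_0=(0,1)$.

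**Theorem 1.** *Assume that $\pi$ is fixed, $\pi(c>1/2)>0$, and $\int\|\theta-\theta_0\|^{-1}\pi(d\theta)<\infty$. Then*

$$
\sqrt n\,L_n\Rightarrow\int_{c>1/2}\Psi(G_\theta,s_\theta)\,\pi(d\theta)\in(0,\infty),
$$

*and $\tau_n^*$ is of Gaussian type.*

**Remark.** The integrability condition holds whenever $\pi$ has a bounded density near $\theta_0$. The prior may also give weight to components with infinite Fisher information.

*Proof.* Put $f_n(t,\theta)=\ell_n(t/\sqrt n,\theta)$ for $t>0$, so that $\sqrt nL_n=\iint f_n\,dt\,\pi(d\theta)$. On $\{c>1/2\}$, the central limit theorem and (4) give condition (i) of Lemma 2, with $f=\exp(tG_\theta-t^2s_\theta^2/2)$.

Apply Lemma 1 to the four functions $\pm(2\sqrt n)^{-1}1\{x\le j\}$, $j=\pm1$. This gives $\Delta(\theta)=\sqrt n\,d(\theta)/2$, where

$$
d(\theta)=\max_{j=\pm1}|\Phi(\sqrt c\,(j-b))-\Phi(j)|.
$$

The map $\theta\mapsto(\Phi(\sqrt c\,(j-b)))_{j=\pm1}$ is a diffeomorphism onto an open set. Hence $d(\theta)\ge C^{-1}\min(1,\|\theta-\theta_0\|)$. Condition (ii) follows with $H=e^{2M-td(\theta)/2}$.

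It remains to discard $\{c\le1/2\}$. For fixed $K$, add a fifth function

$$
h(x)=(nK)^{-1/2}e^{x^2/4}1\{|x|\le K\}.
$$

It satisfies $nEh^2=2/\sqrt{2\pi}<1$, and $|h|\le1/2$ for large $n$. For $c\le1/2$, symmetrizing the integral and using $\cosh\ge1$ gives

$$
\sqrt n\,E[(r_\theta-1)h]\ge d_K(\theta):=\sqrt{2cK/\pi}\,e^{-cb^2/2}-1 .
$$

For large $n$, Lemma 1 gives an event $\mathcal E$ of probability at least $1-10/M$ such that

$$
E\Big[1_{\mathcal E}\int_{c\le1/2}\int_0^\infty f_n\,dt\,\pi(d\theta)\Big]\le e^{2M}\int_{c\le1/2}\frac{\pi(d\theta)}{\max\{d(\theta)/2,\,d_K(\theta)\}} .
$$

The right side tends to zero as $K\to\infty$ by dominated convergence. Since $M$ is arbitrary, this region contributes $o_p(1)$. Lemmas 2 and 3 and equation (5) complete the proof. ∎

## 4 Case 2: the smallest variance is exactly two

### 4.1 Scaling of the ellipse

Consider the ellipse of [7] with a fixed radius and an arbitrary centre,

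$$
D=\Big\{(b,c):(b-b_0)^2+\frac{(c-c_0)^2}{2}\le R^2\Big\},\qquad c_0>\sqrt2R>0.\tag{6}
$$

Write $|D|$ for its area. By reflection we may assume $b_0\ge0$. Put $c_*=c_0+\sqrt2R$, $\theta_*=(b_0,c_*)$ and $r_*=r_{\theta_*}$. We use the coordinates

$$
b=b_0+\beta/u,\qquad c=c_*-\gamma/u^2 .
$$

Apart from its vertex, $D$ becomes $D_n=\{\gamma>0,\ \beta^2\le\sqrt2R\gamma-\gamma^2/(2u^2)\}$. These sets increase to $\mathcal P=\{\beta^2<\sqrt2R\gamma\}$. With $z=(x-b_0)/u$,

$$
\frac{r_\theta(x)}{r_*(x)}=\sqrt{\frac c{c_*}}\exp\Big\{\frac{\gamma z^2}{2}+c\beta z-\frac{c\beta^2}{2u^2}\Big\}.\tag{7}
$$

On $D_n$ we have $|c\beta z|\le\gamma z^2/4+c^2\beta^2/\gamma\le\gamma z^2/4+C$ and $|\beta|/u\le R$. Therefore

$$
r_\theta(x)/r_*(x)\ge C^{-1}e^{\gamma z^2/4}\qquad(\theta\in D,\ x\in\mathbb R).\tag{8}
$$

### 4.2 Asymptotic distribution of the test statistic

Now let $c_*=1/2$. Every component in $D$ then gives infinite Fisher information. Define

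$$
\sigma_n^2=nE[r_*^2;|X|\le u]=\frac{ne^{-b_0^2/2}}{2\sqrt{2\pi}}\int_{-u}^ue^{b_0x}dx
\asymp\begin{cases}nu,&b_0=0,\\ ne^{b_0u},&b_0>0.\end{cases}\tag{9}
$$

Let $\rho$ be the uniform distribution on $[-1,1]$ if $b_0=0$, and the point mass at $1$ if $b_0>0$. Let $G_{\beta,\gamma}$ be the centred Gaussian field, constructed from a basis of $L^2(\rho)$, with

$$
E[G_{\beta,\gamma}G_{\beta',\gamma'}]=\int e^{\{(\gamma+\gamma')z^2+(\beta+\beta')z\}/2}\rho(dz).
$$

Write $s_{\beta,\gamma}^2$ for its variance.

**Theorem 2.** *If $\pi$ is uniform on the ellipse (6) and $c_*=1/2$, then*

$$
|D|\,u^3\sigma_nL_n\Rightarrow\int_{\mathcal P}\Psi(G_{\beta,\gamma},s_{\beta,\gamma})\,d\beta\,d\gamma\in(0,\infty),
$$

*and $\tau_n^*$ is of Gaussian type.*

**Remark.** For $b_0>0$, the limit is a constant multiple of $\Phi(Z)/\phi(Z)$, where $Z$ is a single standard normal variable.

*Proof.* The left side is the integral of $f_n=1_{D_n}\ell_n(t/\sigma_n,\theta)$ over $(t,\beta,\gamma)\in(0,\infty)\times\mathcal P$. Let $\rho_n$ be the law of $z$ when $x$ has density proportional to $r_*^2\phi$ on $[-u,u]$. This density is proportional to $e^{b_0x}$, so $\rho_n\Rightarrow\rho$. Also,

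$$
\max_{|x|\le u}r_*(x)^2=r_*(u)^2\le Cne^{b_0u}/u .
$$

By (9), $m_n:=r_*(u)/\sigma_n\to0$ and $n/\sigma_n^2\to0$.

Fix $(t,\beta,\gamma)$ and put $a=t/\sigma_n$. Write $a(r_\theta-1)=q'+q''$, where $q'$ and $q''$ are the centred versions of $ar_\theta1\{|x|\le u\}$ and $ar_\theta1\{|x|>u\}$. Mills' inequality, the equation $n\phi(u)=u$, and (7) give

$$
nE|q''|\le Ca\{r_\theta(u)+r_\theta(-u)\}=O(m_n).
$$

Thus $\sum_i|q''(X_i)|=o_p(1)$. Equation (7) also gives $\sup|q'|\to0$. For two fixed parameter points,

$$
nE[q_1'q_2']=t_1t_2\int\frac{r_{\theta_1}r_{\theta_2}}{r_*^2}\,d\rho_n+O(n/\sigma_n^2)\to t_1t_2E[G_{\beta_1,\gamma_1}G_{\beta_2,\gamma_2}].
$$

Lindeberg's theorem applies jointly to the sums of $q'$, and Chebyshev's inequality gives $\sum_iq'(X_i)^2\to t^2s_{\beta,\gamma}^2$ in probability. By (4), condition (i) of Lemma 2 holds with $f=\exp(tG_{\beta,\gamma}-t^2s_{\beta,\gamma}^2/2)$.

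For condition (ii), apply Lemma 1 to $h=r_*1\{|x|\le u\}/\sigma_n$. For large $n$ we have $\rho_n(|z|>1/2)\ge1/3$. Hence (8) gives, uniformly on $D_n$,

$$
\Delta(\theta)\ge\sigma_n\int\frac{r_\theta}{r_*}\,d\rho_n-\frac n{\sigma_n}\ge C^{-1}\sigma_ne^{\gamma/16}.
$$

The function $H=\exp(2M-te^{\gamma/16}/C)$ is integrable on $(0,\infty)\times\mathcal P$. Lemmas 2 and 3 complete the proof. ∎

Thus infinite Fisher information alone does not rule out an optimal test of Gaussian type.

## 5 Case 3: all variances exceed two

### 5.1 Asymptotic distribution of the test statistic

Let $\Theta$ be a compact subset of $\mathbb R\times(0,1/2)$, and let $\pi=\pi_n$ be any sequence of priors on $\Theta$. Define

$$
A_n(\theta)=r_\theta(u)+r_\theta(-u)=2\sqrt c\,e^{(1-c)u^2/2-cb^2/2}\cosh(cbu),\qquad
V_n=\int\frac{\pi_n(d\theta)}{A_n(\theta)}.\tag{10}
$$

Let $\tilde\pi_n(d\theta)=\pi_n(d\theta)/(V_nA_n(\theta))$, and let $\mu_n$ be the law under $\tilde\pi_n$ of

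$$
(\lambda,\omega)=\big(1-c,\ r_\theta(u)/A_n(\theta)\big).
$$

Let $\Pi^+$ and $\Pi^-$ be independent Poisson processes of unit intensity on $(0,\infty)$. For $1/2<\lambda<1$ and $t\ge0$, put

$$
\Lambda^\pm_{\lambda,K}(t)=\exp\Big(-\frac{tK^{1-\lambda}}{1-\lambda}\Big)\prod_{y\in\Pi^\pm,\ y\le K}(1+ty^{-\lambda}),\qquad
\Lambda^\pm_\lambda(t)=\lim_{K\to\infty}\Lambda^\pm_{\lambda,K}(t).\tag{11}
$$

**Theorem 3.** *For every sequence of priors on $\Theta$,*

$$
F_n=-\log V_n+O_p(1),\qquad \operatorname{Err}_n^*\asymp V_n .
$$

*Along any subsequence on which $\mu_n\Rightarrow\mu$,*

$$
\frac{L_n}{V_n}\Rightarrow\int\!\int_0^\infty\Lambda^+_\lambda(\omega t)\,\Lambda^-_\lambda((1-\omega)t)\,dt\,\mu(d\lambda,d\omega)\in(0,\infty).
$$

**Remark.** Suppose that $\pi$ is fixed, and let $c_*$ be the largest value of $c$ on its support. Since $\log A_n=(1-c)u^2/2+O(u)$ uniformly, $V_n=n^{-(1-c_*)+o(1)}$. If also $b>0$ on the support, then $\mu_n$ tends to the point mass at $(1-c_*,1)$. The limit law then depends on the prior only through $c_*$.

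*Proof.* **Step 1: the limit in (11).** The process $\Lambda^\pm_{\lambda,K}(t)$ is a martingale in $K$ with mean one. For $K\ge1$, its ratio to $\Lambda^\pm_{\lambda,1}(t)$ is independent of the latter and has second moment

$$
\exp\Big(t^2\int_1^Ky^{-2\lambda}dy\Big),
$$

which is bounded in $K$. Hence the limit exists almost surely and in $L^1$, and has mean one. The logarithm of the ratio is an $L^2$-bounded martingale plus a series dominated by $t^2\sum_{y\in\Pi^\pm,\,y>1}y^{-2\lambda}<\infty$. Thus the limit is positive.

**Step 2: uniform bounds.** Put $y=y(x)=e^{(u^2-x^2)/2}$, so that $n\phi(x)=uy$. On each half-line, the image of $n\phi(x)\,dx$ under $y$ has density $u/|x|$. On $0<y\le K$, this density tends pointwise to $1$ and is at most $2$ for large $n$. For $x\ge0$,

$$
\frac{r_\theta(\pm x)}{r_\theta(\pm u)}=y^{-(1-c)}e^{\pm cb(x-u)},\qquad |x-u|\le\frac{2|\log y|}{u}.\tag{12}
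$$

Choose $\delta>0$ with $2\delta\le c\le1/2-2\delta$ on $\Theta$. For large $n$, the ratio in (12) lies between $y^{-1/2-\delta}$ and $y^{-1+\delta}$, uniformly in $x$ and $\theta$. Let $w(y)$ be the larger of these two powers. It is integrable at zero and square integrable at infinity.

Fix $t>0$ and any sequence $\theta_n\in\Theta$. Put $a_n=t/A_n(\theta_n)$ and $q_n=a_n(r_{\theta_n}-1)$. By (3), (10) and (12),

$$
na_n^2\to0,\qquad |q_n|\le tw(y)+a_n.\tag{13}
$$

For $K\ge1$, splitting the integral at $|x|=u/2$ gives

$$
nE[w(y)^2;y>K]\le4\int_K^\infty y^{-1-2\delta}dy+u^2e^{-3\delta u^2/4}.
$$

Consequently, $\epsilon_{n,K}:=nE[q_n^2;y>K]$ satisfies

$$
\lim_{K\to\infty}\limsup_n\epsilon_{n,K}=0.\tag{14}
$$

**Step 3: finite-dimensional limits.** Suppose that the coordinates $(\lambda_n,\omega_n)$ of $\theta_n$ converge to $(\lambda,\omega)$. Since $Eq_n=0$,

$$
\log\ell_n(a_n,\theta_n)=\sum_{y(X_i)\le K}\log(1+q_n(X_i))-nE[q_n;y\le K]+R_{n,K},
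$$

where

$$
R_{n,K}=\sum_{y(X_i)>K}\log(1+q_n(X_i))-nE[q_n;y>K].
$$

For large $n$ we have $q_n\ge-1/2$, so $|\log(1+q_n)-q_n|\le q_n^2$. Therefore $E|R_{n,K}|\le\sqrt{\epsilon_{n,K}}+\epsilon_{n,K}$.

Separate the points $y(X_i)\le K$ by the sign of $X_i$. Their intensities converge in $L^1$ by Step 2. By Poisson approximation of the binomial law, the two point processes converge jointly in total variation to the restrictions of $\Pi^\pm$ to $(0,K]$.

By (12), $q_n$ tends to $t\omega y^{-\lambda}$ on the positive side and to $t(1-\omega)y^{-\lambda}$ on the negative side. By (13) and dominated convergence, $nE[q_n;y\le K]\to tK^{1-\lambda}/(1-\lambda)$. Letting $K\to\infty$ and using (14), we obtain

$$
\ell_n(a_n,\theta_n)\Rightarrow\Lambda^+_\lambda(\omega t)\,\Lambda^-_\lambda((1-\omega)t).\tag{15}
$$

The same argument applies jointly to finitely many choices of $t$ and $(\theta_n)$.

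**Step 4: integration.** By Step 2, $r_\theta(\pm x)\ge r_\theta(\pm u)$ for $x\ge u$ and large $n$. Hence

$$
nE[r_\theta;|X|>x_0]\ge A_n(\theta)\,n(1-\Phi(x_0))\qquad(x_0\ge u).\tag{16}
$$

In Lemma 1 take $h=\frac12 1\{|x|>u\}$. For large $n$, uniformly on $\Theta$,

$$
\Delta(\theta)\ge n(1-\Phi(u))\{A_n(\theta)/2-1\}\ge A_n(\theta)/4 .
$$

Suppose that $\mu_n\Rightarrow\mu$. The map $\theta\mapsto(1-c,(1+e^{-2cbu})^{-1})$ is a homeomorphism of $\Theta$ onto its image. Skorokhod's representation therefore gives variables $\theta_n(s)$ on $(0,1)$, with laws $\tilde\pi_n$, whose coordinates $(\lambda_n,\omega_n)$ converge almost everywhere to a pair with law $\mu$. We have

$$
\frac{L_n}{V_n}=\int_0^1\!\int_0^\infty\ell_n\big(t/A_n(\theta_n(s)),\theta_n(s)\big)\,dt\,ds .
$$

Lemma 2 applies, by (15) and with $H=e^{2M-t/4}$. This proves the stated limit, which is positive by Step 1.

Finally, all $\mu_n$ live on one compact subset of $(1/2,1)\times[0,1]$. Every subsequence thus has a further convergent subsequence. Together with (2), this proves the first two assertions. ∎

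### 5.2 Lower bound on the type II error

A non-Gaussian limit for $L_n$ leaves open whether some other test, built from normal statistics, is nearly as good. The next theorem rules this out.

**Theorem 4.** *Let $\pi_n$ be any priors on a fixed compact set $\Theta\subset\mathbb R\times(0,1/2)$, and let $\limsup_nE\tau_n\le\alpha$.*

*(a) If $\tau_n$ is of Gaussian type, then $\operatorname{Err}(\tau_n)/\operatorname{Err}_n^*\to\infty$.*

*(b) If $\tau_n$ is a measurable function of $(\sum_iX_i,\dots,\sum_iX_i^d)$ for a fixed $d$, then $\liminf_n\sqrt n\operatorname{Err}(\tau_n)>0$.*

*(c) The level-$\alpha$ test that rejects for large $\max_i|X_i|$ has type II error $O(\operatorname{Err}_n^*)$.*

**Remark.** By (a), $\tau_n^*$ is not of Gaussian type. With Theorems 1 and 2, this proves the criterion for ellipses stated in the introduction. The idea behind (a) is the classical asymptotic independence of normal sums and extremes [17].

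*Proof.* (a) Fix $t$ and a sequence $\theta_n\in\Theta$, and use $a_n$ and $q_n$ from Step 2. We claim that

$$
E[(\ell_n(a_n,\theta_n)-1)\tau_n]\to0.\tag{17}
$$

By (15), every subsequential limit of $\ell_n(a_n,\theta_n)$ has mean one, so these variables are uniformly integrable. It therefore suffices to prove (17) with $\chi(S_n)$ in place of $\tau_n$. We show that $S_n$ has the same limit law under $(a_n,\theta_n)$ as under the N.H.

Let $\Sigma$ be the covariance of the null limit. For $v\in\mathbb R^d$, put $e_{n,v}=e^{i\langle v,g_n\rangle}-1$. The two characteristic functions of $S_n$ are

$$
(1+Ee_{n,v})^n\qquad\text{and}\qquad(1+Ee_{n,v}+E[e_{n,v}q_n])^n .
$$

Both bases have modulus at most one, so the difference is at most $nE|e_{n,v}q_n|$.

We use the following fact [18, Section XVII.1]. If $\varphi_n$ are characteristic functions and $\varphi_n^n$ has a continuous limit, then $n(\varphi_n-1)$ converges to the continuous logarithm of that limit. It gives

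$$
nE|e_{n,v}|^2=-2n\operatorname{Re}Ee_{n,v}\to v^\top\Sigma v .
$$

The identity $|e_{n,v}|^4=4|e_{n,v}|^2-|e_{n,2v}|^2$ then gives $nE|e_{n,v}|^4\to0$.

Split $nE|e_{n,v}q_n|$ into three regions.

- On $y>K$, the Cauchy–Schwarz inequality bounds it by $C\sqrt{\epsilon_{n,K}}$.
- On $y<1/K$, (13) bounds it by $8\int_0^{1/K}(tw(y)+1)\,dy$.
- On $1/K\le y\le K$, $q_n$ is bounded and $nP(y\le K)\le4K$. This part tends to zero by Hölder's inequality and the fourth-moment limit.

Letting first $n$ and then $K$ tend to infinity proves (17). Since $\theta_n$ was arbitrary, the convergence is uniform on $\Theta$ for each $t$. Now

$$
\frac{\operatorname{Err}(\tau_n)}{V_n}=\int_0^\infty\!\int E\big[\ell_n(t/A_n(\theta),\theta)(1-\tau_n)\big]\,\tilde\pi_n(d\theta)\,dt .
$$

For every $t>0$, the inner integral has lower limit at least $1-\alpha$. By Fatou's lemma the ratio tends to infinity. Theorem 3 gives (a).

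(b) Let $g$ be the vector of normalized Hermite polynomials of degrees $1,\dots,d$. Then $\tau_n$ is a function of $T_n=n^{-1/2}\sum_ig(X_i)$. We use Prokhorov's theorem [19]: for i.i.d. vectors with mean zero and identity covariance, the central limit theorem holds in total variation if some partial sum has a density. Here $T_d$ has a density, because the relevant Jacobian is a nonzero multiple of the Vandermonde determinant.

Let $a=t/\sqrt n$ with $t\le1$. Condition on which observations come from $\psi_\theta$ and on their values, and let $N$ be their number. Then $T_n$ is distributed as $\sqrt{1-N/n}\,T_{n-N}+U$, where $T_{n-N}$ has its null law and $U$ is the contribution of those $N$ observations. We have $N/n\to0$ in probability, and the mean of $\|U\|$ is at most $Ct$, uniformly on $\Theta$.

The total variation distance between $\mathcal N(U,I)$ and $\mathcal N(0,I)$ is at most $\|U\|$. Hence the acceptance probability is at least $1-\alpha-Ct-o(1)$. Integrating over a small fixed interval of $t$ proves (b).

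(c) The threshold $x_n$ satisfies $n(1-\Phi(x_n))\to-\frac12\log(1-\alpha)>0$. Apply (16) with $x_0=\max(x_n,u)$. The acceptance probability at $(a,\theta)$ is then at most $e^{-aA_n(\theta)/C}$. Integration gives an error of at most $CV_n$. ∎

### 5.3 Comments on singular learning theory

Under the analyticity conditions of [9], summarized in [10, Section 2],

$$
F_n=\lambda\log n-(m-1)\log\log n+O_p(1),\tag{18}
$$

where the learning coefficient $\lambda$ is rational and $m$ is a positive integer. We can now compare this form with the actual expansion for every ellipse (6).

**Corollary 5.** *If $\pi$ is uniform on the ellipse (6), then $F_n$ is given up to $O_p(1)$ by the following table.*

| Position of the ellipse | $F_n$ |
|---|---|
| $c_*>1/2$ | $\frac12\log n$ |
| $c_*=1/2,\ b_0=0$ | $\frac12\log n+\frac74\log\log n$ |
| $c_*=1/2,\ b_0\ne0$ | $\frac12\log n+\frac12\lvert b_0\rvert\sqrt{2\log n}+\frac32\log\log n$ |
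| $c_*<1/2$ | $(1-c_*)\log n+c_*\lvert b_0\rvert\sqrt{2\log n}+(1+\frac{c_*}{2})\log\log n$ |

*Proof.* The first row follows from Theorem 1. Theorem 2 gives $F_n=\log\sigma_n+3\log u+O_p(1)$, so (3) and (9) give the next two rows.

For the last row, use (7) and (8) at $x=\pm u$. For large $n$, the ratio $A_n(\theta)/A_n(\theta_*)$ is at least $C^{-1}e^{\gamma/8}$ on $D_n$. It is bounded above on bounded sets of $(\beta,\gamma)$. Thus $V_n\asymp u^{-3}/A_n(\theta_*)$, and Theorem 3 gives

$$
F_n=(1-c_*)u^2/2+c_*|b_0|u+3\log u+O_p(1).
$$

Equation (3) completes the proof. ∎

For example, take

$$
D=\Big\{(b-1)^2+\tfrac12\big(c-\tfrac14\big)^2\le\tfrac1{100}\Big\}.
$$

The coefficient of $\log n$ is the irrational number $3/4-\sqrt2/10$, and the next term has order $\sqrt{\log n}$. Yet the parameter set is compact and defined by rational polynomials, the prior is uniform, and the log density ratio is bounded in absolute value by $C(1+x^2)$. This does not contradict [9]. The log density ratio is not analytic as an $L^2(\phi)$-valued function, because its derivative in $a$ at zero is $r_\theta-1\notin L^2(\phi)$.

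Adding a $\sqrt{\log n}$ term does not repair (18). Let $\pi$ be uniform on a compact convex set $D\subset\{0<c<1/2\}$ with nonempty interior. The function $\log A_n$ has Lipschitz constant $O(u^2)$, and the part of $D$ within distance $u^{-2}$ of a minimizer has area at least $u^{-4}/C$. Theorem 3 therefore gives

$$
F_n=\min_D\log A_n+O_p(\log\log n).
$$

Take $D=\{1/4\le c\le1/3-(b-1)^{2k}\}$ with an integer $k\ge2$. Here $\log A_n=(1-c)u^2/2+cbu+O(1)$, and for large $n$ the main term is minimized on the upper boundary. With $b=1-s$, its value on that boundary is

$$
\frac{u^2}{3}+\frac u3+\frac{s^{2k}u^2}{2}\{1+O(1/u)\}-\frac{su}{3}.
$$

Minimizing over $s$ gives a constant $C_k>0$ such that

$$
F_n=\tfrac23\log n+\tfrac13\sqrt{2\log n}-C_k(\log n)^{(k-1)/(2k-1)}+O_p(\log\log n).
$$

Thus infinitely many fractional powers of $\log n$ occur for uniform priors in this one model.

## 6 Conclusion

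For uniform priors on the ellipses (6), the Gaussian description of the Bayesian homogeneity test extends up to and including smallest variance two, and no further. For compactly supported priors beyond that value, the optimal test is governed by the extreme observations. Every Gaussian-type test then loses a diverging factor in type II error, while the sample maximum in absolute value attains the optimal order.

We assumed a known null component and a uniform mixture ratio throughout. At variance exactly two we treated only ellipses, and beyond it only compact supports. All results are asymptotic, and their finite-sample accuracy remains to be studied.
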